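# A Hahn–Banach Proof of the Dual Formula for the Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion (R-D) function is defined by a minimization, so any channel bounds it from above, while a lower bound needs a certificate. The sandwich method of Yang and Mandt (2022) rests on a theorem of Csiszár: an exact certificate exists, even on general alphabets where no channel is optimal. We give a short proof. Allowing the encoder to be unnormalized turns the usual upper-bound objective into a sublinear functional, and a tangent to this functional yields the certificate. The argument needs no optimal channel, minimizing sequence, or differentiation. It proves the full statement, including attainment, using only the first of its two hypotheses.

## 1 Introduction

Every lossy codec, whether it stores photographs or carries speech, trades bits against fidelity. The best possible trade is described by the R-D function of the source, which is rarely available in closed form. Yang and Mandt (2022), henceforth YM, estimate it from samples by training an upper bound and a lower bound.

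The two bounds can meet because of a duality theorem of Csiszár (1974). It is the one theorem stated in YM's main text (Theorem 4.1, given in full as their Theorem A.2), and we take it as their main theorem. They quote it without proof. The streamlined proof of Kostina and Tuncel (2019) assumes that an optimal channel exists, which can fail under the theorem's hypotheses. The shortest route we know without that assumption constructs a limit of nearly optimal solutions and then verifies a first-order condition for it.

Here we obtain the dual optimizer directly. Our contributions are as follows.

1. We prove both forms of the theorem by one application of the Hahn–Banach theorem and one of the Radon–Nikodym theorem. The remaining steps are substitutions into the upper-bound objective and textbook properties of KL divergence.
2. We do not use the hypothesis that some finite codebook has finite expected distortion. The proof therefore also covers, for example, a Cauchy source under squared error.
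3. For completeness, we prove YM's two auxiliary theorems by known arguments, repairing a reversed inequality in one of their proofs. We deduce that their sampled lower bound is asymptotically exact under squared error.

Section 2 fixes notation. Section 3 extends the upper-bound objective, and Section 4 uses it to prove the theorem. Earlier work, examples, and limitations follow in Sections 5–7.

## 2 Background

We work in YM's setting. The alphabets $\mathcal X,\mathcal Y$ are standard Borel spaces, the source is $X\sim P$, and the distortion $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ is measurable. A *channel* $W=(W_x)$ is a Markov kernel from $\mathcal X$ to $\mathcal Y$. It produces an output $Y$ with law $P_Y$. Write $I(W)=I(X;Y)$ and $d(W)=\mathbb E[\rho(X,Y)]$. For $D,\lambda\in[0,\infty)$, define

$$
R(D)=\inf_{W:\,d(W)\le D} I(W),\qquad F(\lambda)=\inf_W\,\{I(W)+\lambda d(W)\}. \tag{1}
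$$

Our only assumption is that $R(D)<\infty$ for some $D$. Equivalently, **some channel $W^0$ has finite information and finite distortion.**

All functions are measurable, logarithms are natural, and $0\log0=0\cdot\infty=0$. For a function $v$ on $\mathcal X$, we abbreviate $\mathbb E[v(X)]$ to $\mathbb E[v]$. Appendix A.1 states the four textbook facts (P1)–(P4) used in the proof.

## 3 Upper Bound Objective

**Variational Formulation.** Fix $\lambda\ge0$. Given a channel $W$ and a probability measure $Q$ on $\mathcal Y$, the loss at a data point $x$ is

$$
h_{W,Q}(x)=KL(W_x\|Q)+\lambda\int\rho(x,y)\,W_x(dy)\ \ge\ 0 .
$$

Its mean is the objective of Blahut (1972) and Arimoto (1972), which YM minimize by gradient descent. By (P1),

$$
\mathbb E[h_{W,Q}]\ge I(W)+\lambda d(W),\quad\text{with equality if } Q=P_Y. \tag{2}
$$

In particular, $W^0$ and its output law $Q^0$ have an integrable loss, which we call $h_0$.

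**Proposed Weighted Formulation.** We now give each data point a weight. A *triple* $(s,W,Q)$ consists of a bounded function $s:\mathcal X\to[0,\infty)$ and a pair $W,Q$ as above, with $\mathbb E[s(X)\rho(X,Y)]<\infty$. Its cost is

$$
\mathcal L(s,W,Q)=\operatorname{Ent}(s)+\mathbb E[s\,h_{W,Q}],\qquad
\operatorname{Ent}(s)=\mathbb E[s\log s]-\mathbb E[s]\log\mathbb E[s]. \tag{3}
$$

Jensen's inequality gives $\operatorname{Ent}(s)\ge0$.

This cost is the original objective evaluated at the unnormalized measures $M_x=s(x)W_x$ and $N=\mathbb E[s]\,Q$. Indeed, pulling the two masses out of the divergence gives

$$
\mathcal L(s,W,Q)=\mathbb E\Big[KL(M_X\|N)+\lambda\int\rho(X,y)\,M_X(dy)\Big]. \tag{4}
$$

Add two triples by adding their measures $M_x$ and their measures $N$. The result is a triple with weight $s_1+s_2$, where a zero measure is normalized to any fixed point mass. By (4) and the log-sum inequality (P2), **the cost of the sum is at most the sum of the costs.** Multiplying $s$ by $t>0$ multiplies the cost by $t$.

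## 4 Lower Bound Certificate

**Dual characterization of $R(D)$.** Call $g:\mathcal X\to[0,\infty)$ *$\lambda$-admissible* if

$$
\mathbb E\left[\frac{e^{-\lambda\rho(X,y)}}{g(X)}\right]\le1\qquad\text{for every }y\in\mathcal Y. \tag{5}
$$

Here $1/0=\infty$, so an admissible $g$ is positive almost surely.

**Theorem 4.1** (Csiszár, 1974). *For every $\lambda\ge0$,*

$$
F(\lambda)=\max_{g\ \lambda\text{-admissible}}\mathbb E[-\log g],
$$

*and the maximum is attained by a function with $0<g\le1$.*

**Every admissible function gives a lower bound.** This half is classical. Let $g$ be admissible and let $I(W)+\lambda d(W)<\infty$. Let $r$ be the density of the law of $(X,Y)$ with respect to $P\otimes P_Y$, and put

$$
T=\frac{e^{-\lambda\rho(X,Y)}}{g(X)\,r(X,Y)} .
$$

Integrating (5) against $P_Y$ gives $\mathbb E[T]\le1$. Since $\log T\le T-1$,

$$
-\log g(X)\le\log r(X,Y)+\lambda\rho(X,Y)+T-1\quad\text{almost surely}.
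$$

The right side is integrable. Hence $\mathbb E[-\log g]$ is defined in $[-\infty,\infty)$, and

$$
\mathbb E[-\log g]\le I(W)+\lambda d(W). \tag{6}
$$

**Proposed Method.** For the converse, we show that every line $D\mapsto b-\lambda D$ below the R-D curve has a certificate.

**Proposition 4.2.** *Let $\lambda\ge0$ and $b\in\mathbb R$. Suppose that $I(W)+\lambda d(W)\ge b$ for every channel with $d(W)<\infty$. Then some $\lambda$-admissible $g:\mathcal X\to(0,1]$ satisfies $\mathbb E[-\log g]\ge b$.*

*Proof.* **Step 1: a sublinear functional.** On the vector space of bounded measurable functions $v:\mathcal X\to\mathbb R$, define

$$
\Phi(v)=\inf\{\mathcal L(s,W,Q):\ (s,W,Q)\text{ is a triple with } s\ge v\}.
$$

The triple $(v^+,W^0,Q^0)$, where $v^+=\max(v,0)$, shows that

$$
0\le\Phi(v)\le\operatorname{Ent}(v^+)+\mathbb E[v^+h_0]<\infty. \tag{7}
$$

Adding and scaling triples shows that $\Phi$ is sublinear. If $s\ge1$, then $d(W)<\infty$, and (3) and (2) give $\mathcal L(s,W,Q)\ge\mathbb E[h_{W,Q}]\ge b$. Thus $\Phi(1)\ge b$.

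**Step 2: its tangent at $1$.** By Hahn–Banach (P3), there is a linear functional $\Lambda\le\Phi$ with $\Lambda(1)=\Phi(1)$. It is positive, because (7) gives $\Lambda(-v)\le\Phi(-v)=0$ for $v\ge0$. For a measurable set $A$, (7) also gives

$$
0\le\Lambda(\mathbf 1_A)\le-P(A)\log P(A)+\mathbb E[\mathbf 1_Ah_0].
$$

The right side tends to zero with $P(A)$. By Radon–Nikodym (P4), there is an integrable $f:\mathcal X\to[0,\infty)$ with $\Lambda(v)=\mathbb E[fv]$ for every bounded $v$. Set $g=e^{-f}$. Then $0<g\le1$ and $\mathbb E[-\log g]=\Phi(1)\ge b$.

**Step 3: admissibility.** Fix $y\in\mathcal Y$ and $n\ge1$, and write $\rho_y=\rho(\cdot,y)$. Take the triple

$$
s=e^{f-\lambda\rho_y}\,\mathbf 1\{f+\rho_y\le n\},\qquad W_x=Q=\delta_y .
$$

Its loss is $h_{W,Q}=\lambda\rho_y$, and $s\log s=s(f-\lambda\rho_y)$. Therefore

$$
\mathbb E[fs]=\Lambda(s)\le\Phi(s)\le\operatorname{Ent}(s)+\lambda\mathbb E[s\rho_y]=\mathbb E[fs]-\mathbb E[s]\log\mathbb E[s].
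$$

All terms are finite, so $\mathbb E[s]\le1$. Letting $n\to\infty$ gives (5) by monotone convergence. ∎

*Proof of Theorem 4.1.* By (6), no admissible function has value above $F(\lambda)$. Proposition 4.2 with $b=F(\lambda)<\infty$ gives one that attains it. ∎

Applying the proposition to a supporting line of the R-D curve gives the formula for $R(D)$ itself; see Appendix A.2.

## 5 Related Work

**Information Theory:** The dual formula goes back to Shannon (1959) and Berger (1971). Csiszár (1974) proved it on abstract alphabets without assuming an optimal channel; see also Gray (2011, Chapter 9). Our account of the 1974 paper relies on YM and on Kostina and Tuncel (2019). The latter shorten the argument using the Donsker–Varadhan formula and a perturbation of the optimizer, whose existence they assume. Existence is a separate problem. Zou et al. (2026) give sufficient topological conditions for it, together with counterexamples.

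**Statistics and Machine Learning:** The shortest full-strength proof we can assemble from earlier work uses reverse information projections. It has four stages.

1. The Gibbs variational formula rewrites $F(\lambda)$ as the infimum of $\mathbb E[-\log g_Q]$ over mixtures $g_Q=\int e^{-\lambda\rho(\cdot,y)}Q(dy)$.
2. A limit is extracted from a sequence of nearly optimal solutions.
3. The value of the limit is identified with the infimum.
4. A perturbation argument yields (5).

Li (1999) and Lardy, Grünwald and Harremoës (2024) construct such projections by proving convergence of the logarithms in $L^1$. Larsson, Ramdas and Ruf (2025) work on the dual side, using truncated logarithms and two applications of a Komlós-type lemma. Their theorems also cover problems outside our setting.

Proposition 4.2 replaces all four stages. The value is correct by the choice of the tangent, and (5) follows by testing a constant channel. No convergence of approximate optimizers has to be proved or cited.

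**Convex Analysis and Economics:** Finding a multiplier as a tangent to a value function is classical (Gale, 1967). Caplin and Dean (2013) use supporting hyperplanes for the Shannon-cost problem with finitely many states. Dworczak and Kolotilin (2019) develop this view for Bayesian persuasion, and theirs is the closest argument in spirit to ours. On infinite state spaces they need a regularity condition, since the prior is a boundary point and a tangent may not exist.

Two other ingredients are borrowed. The passage to a countably additive tangent in Step 2 is familiar from risk measures (Föllmer and Schied, 2016, Chapter 4). The exponential test function in Step 3 is the usual one from entropy duality (Donsker and Varadhan, 1975).

Our contribution is the choice of $\Phi$. With bounded weights and the constraint $s\ge v$, the single bound (7) makes the tangent exist, makes it positive, and gives it a density. We have not found this proof in the literature.

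## 6 Examples

### 6.1 A source with no optimal channel

Let $X$ be a fair bit, let $\mathcal Y=\{0,1\}\times\{1,2,\dots\}$, and put $\rho(x,(j,n))=\mathbf 1\{x\ne j\}+1/n$. This is a variant of Example 1 of Zou et al. (2026). For $\lambda>0$, no channel attains $F(\lambda)$: replacing $n$ by $n+1$ preserves the information and lowers the distortion.

The dual maximum is nevertheless attained. Let $a=(1+e^{-\lambda})/2$. Averaging (5) over $j$ and letting $n\to\infty$ gives $\mathbb E[1/g]\le1/a$. Jensen's inequality then gives $\mathbb E[-\log g]\le-\log a$, with equality for the admissible constant $g=a$. Hence $F(\lambda)=-\log a$.

### 6.2 A heavy-tailed source

Let $X$ be Cauchy, with squared error on $\mathbb R$. Then $\mathbb E[\min_{y\in E}(X-y)^2]=\infty$ for every finite set $E$, so the second hypothesis of YM's Theorem A.2 fails. Rounding to the nearest integer has distortion at most $1/4$. Its output has finite entropy, since the probability of $m$ is $O(m^{-2})$. Our assumption therefore holds, and the dual formula applies.

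## 7 Discussions

Both sides of the sandwich come from one objective. Its values on normalized encoders are upper bounds. Its infimum over unnormalized encoders is a sublinear functional whose tangent at $1$ gives the best lower bound.

The proof is nonconstructive and supplies no algorithm for $g$. It also gives no convergence rate for the sampled bound in Corollary A.4, so the difficulty that YM observe in high intrinsic dimension remains.

## References

- S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory* 18, 1972.
- T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18, 1972.
- A. Caplin and M. Dean. Behavioral implications of rational inattention with Shannon entropy. NBER Working Paper 19318, 2013.
- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9, 1974.
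- M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.
- P. Dworczak and A. Kolotilin. The persuasion duality. arXiv:1910.11392, 2019.
- H. Föllmer and A. Schied. *Stochastic Finance*, 4th ed. De Gruyter, 2016.
- D. Gale. A geometric duality theorem with economic applications. *Rev. Econ. Stud.* 34, 1967.
- R. M. Gray. *Entropy and Information Theory*, 2nd ed. Springer, 2011.
- V. Kostina and E. Tuncel. Successive refinement of abstract sources. *IEEE Trans. Inf. Theory* 65, 2019. arXiv:1707.09567.
- T. Lardy, P. Grünwald and P. Harremoës. Reverse information projections and optimal e-statistics. 2024. arXiv:2306.16646.
- M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. 2025. arXiv:2402.18810.
- J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.
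- W.-K. Mak, D. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24, 1999.
- Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
- W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.
- C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.* 7, 1959.
- A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 1949.
- Y. Yang and S. Mandt. Towards empirical sandwich bounds on the rate-distortion function. *ICLR*, 2022. arXiv:2111.12166.
- J. Zou, L. Fan, J. Gao and J. Wang. Rate-distortion theory with lower semi-continuous distortion on noncompact alphabets. arXiv:2601.07246, 2026.

## A Appendix

### A.1 Technical Definitions and Prerequisites

For finite measures, $KL(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $KL(\mu\|\nu)=\infty$ otherwise. In particular, $KL(0\|\nu)=0$. The negative part of the integrand is always integrable, and the divergence is nonnegative for probability measures.

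If $\pi$ is the law of $(X,Y)$, then $I(X;Y)=KL(\pi\|P\otimes P_Y)$. On standard Borel spaces, $x\mapsto KL(W_x\|Q)$ is measurable and has mean $KL(\pi\|P\otimes Q)$. See Polyanskiy and Wu (2025) for these definitions and for (P1) and (P2).

**(P1) Variational bound on information.** *For a probability measure $Q$, we have $\mathbb E[KL(W_X\|Q)]\ge I(W)$, with equality if $Q=P_Y$.*

If the left side is finite, let $p=d\pi/d(P\otimes Q)$ and $q(y)=\mathbb E[p(X,y)]$. Then $q=dP_Y/dQ$ and $p/q=d\pi/d(P\otimes P_Y)$. Integrating $\log p=\log(p/q)+\log q$ against $\pi$ shows that the left side equals $I(W)+KL(P_Y\|Q)$.

**(P2) Log-sum inequality.** *For finite measures,*

$$
KL(\mu_1+\mu_2\|\nu_1+\nu_2)\le KL(\mu_1\|\nu_1)+KL(\mu_2\|\nu_2).
$$

The function $(a,b)\mapsto a\log(a/b)$ is convex and positively homogeneous, hence subadditive. Apply this to densities with respect to the sum of the four measures, and integrate.

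**(P3) Hahn–Banach.** *Let $\Phi$ be a real-valued sublinear functional on a real vector space, meaning that it is subadditive and positively homogeneous. For any vector $e$, there is a linear $\Lambda\le\Phi$ with $\Lambda(e)=\Phi(e)$.*

This is the dominated extension theorem (Rudin, 1991, Theorem 3.2) applied to $te\mapsto t\Phi(e)$. Domination on that line follows from $-\Phi(e)\le\Phi(-e)$.

**(P4) Radon–Nikodym.** *Let $\Lambda$ be a positive linear functional on the bounded measurable functions, with $\Lambda(\mathbf 1_{A_n})\to0$ whenever $P(A_n)\to0$. Then $\Lambda(v)=\mathbb E[fv]$ for some integrable $f:\mathcal X\to[0,\infty)$.*

The finitely additive set function $A\mapsto\Lambda(\mathbf 1_A)$ vanishes on null sets and tends to zero along $A_n\downarrow\emptyset$. It is therefore a finite measure, absolutely continuous with respect to $P$. Its density $f$ represents $\Lambda$ on simple functions. Positivity gives $|\Lambda(v)|\le\Lambda(1)\sup|v|$, so the identity extends by uniform approximation.

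### A.2 Full Version of Theorem 4.1

**Theorem A.1** (YM's Theorem A.2, without its second hypothesis). *Let $D_{\min}=\inf\{D:R(D)<\infty\}$. For every $D>D_{\min}$,*

$$
R(D)=\max\big\{\mathbb E[-\log g]-\lambda D:\ \lambda\ge0,\ g\text{ is }\lambda\text{-admissible}\big\},
$$

*and the maximum is attained with $0<g\le1$.*

*Proof.* Applying (6) to channels with $d(W)\le D$ shows that every value on the right is at most $R(D)$.

By (P1) and (P2), $I(W)$ is convex in $W$, and $d(W)$ is affine. Thus $R$ is convex and nonincreasing. It is finite near $D$, so it has a supporting line there, of some slope $-\lambda\le0$. Every channel of finite distortion then satisfies

$$
I(W)+\lambda d(W)\ge R(d(W))+\lambda d(W)\ge R(D)+\lambda D .
$$

Apply Proposition 4.2 with $b=R(D)+\lambda D$. ∎

### A.3 Further Theoretical Results

Nothing above depends on this subsection. We claim no novelty for the arguments proving its two theorems.

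**Theorem A.2** (A decoder gives an upper bound; YM's Theorem A.3). *Let $\mathcal Z$ be a measurable space and let $\omega:\mathcal Z\to\mathcal Y$ be measurable. Let $R_\omega$ be the R-D function for the distortion $\rho(x,\omega(z))$. Then $R_\omega\ge R$, with equality if $\omega$ has a measurable right inverse.*

*Proof.* Replacing an output $Z$ by $\omega(Z)$ preserves the distortion. By the data processing inequality, it does not increase the information. If $\omega\circ\sigma$ is the identity and $\sigma$ is measurable, replacing $Y$ by $\sigma(Y)$ gives the reverse inequality. ∎

*Remark.* YM state equality for bijections, and their proof uses measurability of the inverse. This is automatic when $\mathcal Z$ is standard Borel.

**Theorem A.3** (The sampled supremum; YM's Theorem A.4). *Let $\psi:\mathcal X\times\mathcal Y\to[0,\infty)$ be measurable, and let $X_1,X_2,\dots$ be independent with law $P$. Put*

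$$
C_k=\sup_y\frac1k\sum_{i=1}^k\psi(X_i,y),\qquad c=\sup_y\mathbb E[\psi(X,y)].
$$

*Then $\mathbb E[C_k]\ge\mathbb E[C_{k+1}]\ge c$. If $\mathcal Y$ is a compact metric space and $\psi$ is bounded and continuous in $y$, then $C_k\to c$ almost surely and in mean.*

The suprema are universally measurable, so expectations are taken in the completed probability space.

*Proof.* Fixing $y$ before taking expectations gives $\mathbb E[C_k]\ge c$.

For monotonicity we follow Mak, Morton and Wood (1999). Let $C_k^{(j)}$ be computed from $X_1,\dots,X_{k+1}$ with $X_j$ omitted. An average of $k+1$ terms is the average of its leave-one-out averages, so

$$
C_{k+1}\le\frac1{k+1}\sum_{j=1}^{k+1}C_k^{(j)} .
$$

Each $C_k^{(j)}$ has the law of $C_k$. Take expectations.

For convergence we follow Wald (1949). Fix $\varepsilon>0$. By continuity and bounded convergence, each point of $\mathcal Y$ has an open neighborhood $U$ with $\mathbb E[\sup_{y\in U}\psi(X,y)]\le c+\varepsilon$. Choose a finite subcover. The strong law for its finitely many suprema gives $\limsup C_k\le c+\varepsilon$ almost surely. The strong law at one $\varepsilon$-optimal $y$ gives $\liminf C_k\ge c-\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence, and use bounded convergence for the mean. ∎

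*Remark.* YM's proof of monotonicity ends with $\frac k{k+1}\mathbb E[C_k]+\frac1{k+1}\mathbb E[C_1]\le\mathbb E[C_k]$. This step fails whenever $\mathbb E[C_1]>\mathbb E[C_k]$. The argument above shows that their statement is nonetheless correct.

**Corollary A.4** (The sampled lower bound is asymptotically exact). *Fix $\lambda>0$. Suppose either that $\mathcal Y$ is compact metric and $\rho$ is continuous in $y$, or that $\mathcal X=\mathcal Y=\mathbb R^n$ with squared error. For $u:\mathcal X\to(0,1]$ bounded away from zero, form $C_k$ from $\psi=e^{-\lambda\rho}/u$, and let*

$$
\ell_k(u)=\mathbb E[-\log u]-\log\mathbb E[C_k].
$$

*Then $\sup_u\ell_k(u)$ increases to $F(\lambda)$.*

*Proof.* The function $cu$ is admissible. Theorem A.3 and (6) give

$$
\ell_k(u)\le\ell_{k+1}(u)\le\mathbb E[-\log(cu)]\le F(\lambda).
$$

Now take the maximizer $g\le1$ from Theorem 4.1 and put $u=\max(g,\varepsilon)$, where $0<\varepsilon<1$. Then $c\le1$ and $\psi\le1/\varepsilon$. In the Euclidean case, extend $\psi$ to the one-point compactification of $\mathcal Y$ by $\psi(x,\infty)=0$. This preserves continuity in $y$ and changes neither $C_k$ nor $c$.

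In both cases, Theorem A.3 gives

$$
\lim_k\ell_k(u)\ge\mathbb E[-\log\max(g,\varepsilon)].
$$

As $\varepsilon\downarrow0$, the right side increases to $F(\lambda)$ by monotone convergence. ∎
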